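\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A cube-root law for opinion dynamics on switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ agents who average their opinions over two undirected network layers, with equal weights within each layer. Layer 1 acts at every step, and layer 2 joins it at every $k$th step. We give a necessary and sufficient graph condition for consensus, and we determine the largest relaxation time among the networks that reach consensus, up to absolute constants in the prefactor and in the exponent. If layer 1 is connected and not bipartite, this time is $\min\{k,n^3\}\exp(\Theta(n/k^{1/3}))$, so it is polynomial in $n$ exactly when $k=\Omega((n/\ln n)^3)$. If layer 1 has at most $c\geq2$ components, none of them bipartite, it is $k\exp(\Theta(n/k^{1/3}+c\ln(2n/c)))$. When bipartite components are allowed and counted twice, the same formula holds for odd $k$, whereas $c\ln n$ replaces $c\ln(2n/c)$ for even $k$. The upper bounds hold at every finite time and need no self-weights. They rest on a Harnack inequality that is valid on every connected simple graph.
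\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

People exchange opinions through several channels, and they use some of these channels much more often than others. A multiplex network represents each channel by a separate layer on a common set of agents \cite{boccaletti}. Talebi \cite{talebi} extended the coordination game of \cite{ghaderi} to two such layers, the second of which is used once in every $k$ steps. Assuming that the two layers together are connected and that every nontrivial component of layer 1 has an odd cycle (Assumption~\ref{as:T} below), the main theorem of \cite{talebi} identifies the asymptotic convergence factor as
\[
\rho_k=\lambda_2(C_k)^{1/k},
\]
where $\lambda_2(C_k)$ is the second-largest eigenvalue modulus (SLEM) of the transition matrix over one period.

That theorem does not say how close to one $\rho_k$ can be. Moreover, its error bound contains a constant that depends on the network in an unspecified way, and its hypothesis is only sufficient. We address these three points, measuring speed by the relaxation time $T:=1/\ln(1/\rho_k)$.

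The paper makes four contributions. (i) We replace the hypothesis of \cite{talebi} by a necessary and sufficient condition, which depends on $k$ only through its parity (Theorem~\ref{thm:criterion}). (ii) Suppose that layer 1 has at most $c\leq n$ components, where bipartite components are counted twice, and put
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa:=\begin{cases}\min\{k,n^3\},&c=1,\\ k,&c\geq2,\end{cases}\\
E_0:=\frac{n}{k^{1/3}}+(c-1)\ln\frac{2n}{c},\qquad
E_1:=\frac{n}{k^{1/3}}+(c-1)\ln n .
\end{gathered}
\end{equation}
We prove that, whenever consensus is reached from all initial opinions, $K\kappa e^{KE}\ln(e/\varepsilon)$ steps shrink the spread of the opinions by the factor $\varepsilon$, where $K$ is an absolute constant (Theorem~\ref{thm:upper}). Here $E=E_0$, unless $k$ is even and layer 1 has a bipartite component, in which case $E=E_1$. (iii) For all $n\geq9$, $k$ and $c$, we construct networks whose relaxation times match these bounds up to the value of the constant (Theorem~\ref{thm:lower}). In particular, over the networks covered by \cite{talebi},
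\[
\gamma\,\kappa\, e^{\gamma E_0}\ \leq\ \max T\ \leq\ K\,\kappa\, e^{KE_0}
\]
with an absolute constant $\gamma>0$. For instance, a connected non-bipartite layer 1 relaxes in $O(n^3)$ steps by itself, but a second layer that is used once in $n^2$ steps can raise this to $\exp(\Theta(n^{1/3}))$, and no further. (iv) We extend the upper bound to aperiodic activation (Corollary~\ref{cor:aperiodic}), a direction proposed in \cite{talebi}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:convergence} proves the consensus criterion, Section~\ref{sec:rate} bounds the convergence rate, Section~\ref{sec:slow} constructs the slow networks, and Section~\ref{sec:conclusions} closes with open questions.

\section{Related Work}\label{sec:related}

The closest work is \cite{talebi}, whose model and notation we use. Besides the formula for $\rho_k$, it describes the limit $k\to\infty$ for a fixed network. For a connected layer 1, it also bounds $\lambda_2(C_k)$ by the distance of that layer from stationarity after $k-1$ steps. This bound becomes informative once $k$ reaches the mixing time of layer 1, which can be of order $n^3$. Shiu and Naghizadeh \cite{shiu} studied a variant with weighted layers in which layer 2 acts alone when it is active. They obtain consensus when the one-period matrix is primitive, and they bound the rate by a product of the SLEMs of the layers and of degree ratios between the layers. This product can exceed one.

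For equal-neighbor averaging on general sequences of undirected graphs with self-loops, whose union over each window of length $k$ is connected, the classical convergence proofs give a time bound of order $n^{nk}$; see \cite{olshevsky}. Olshevsky and Tsitsiklis \cite{olshevsky} proved a polynomial bound when the degrees do not change, and \cite{sauerwald,shimizu} treat random walks on changing graphs with a common stationary distribution. Exponential lower bounds for changing degrees appear in \cite{cao,avin,olshevsky}. In the example of \cite{olshevsky}, the network changes at every step and runs through $n/2$ different graphs. On the qualitative side, Blondel and Olshevsky \cite{blondel} showed that it is NP-hard to decide whether all products of given stochastic matrices lead to consensus. Chevalier, Hendrickx and Jungers \cite{chevalier} solved the case of two undirected matrices in polynomial time, using the fact that the square of such a matrix has a positive diagonal. The same fact underlies our criterion, which concerns a prescribed schedule.

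Several of our tools have earlier sources. The comparison of an activation step with half a step of layer 1, and the routing through the components of layer 1, come from the primitivity proof in \cite{talebi}; we make them quantitative. Landau and Odlyzko \cite{landau} proved the cubic bound for a single graph, which barbell graphs attain. Lyons and Oveis Gharan \cite{lyons} showed that the $j$th largest eigenvalue, $j\geq 2$, of the walk on a connected graph is at most $1-\Omega(j^3/n^3)$. Hence $O(1+n/k^{1/3})$ eigenvalues lie within $1/k$ of one, which is the scale that appears here. We need a pointwise estimate on this scale, and we prove it with test functions in the manner of Moser \cite{moser}. Unlike the Harnack inequalities of \cite{bauer}, it needs no curvature or degree hypothesis. Our slow networks use the ratchet effect known from Parrondo's games \cite{harmer}. We are not aware of earlier matching bounds in terms of both the number of agents and the activation period.

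\section{The multiplex network}\label{sec:model}

There are $n\geq2$ agents. Each layer $\alpha\in\{1,2\}$ is an undirected graph on the agents, without multiple links and possibly with self-loops. The set $\delta_{i\alpha}$ of neighbors of agent $i$ in layer $\alpha$ is nonempty, and $i$ is \emph{isolated in layer $\alpha$} if $\delta_{i\alpha}=\{i\}$. The word \emph{isolated} alone refers to layer 1. A self-loop is an odd cycle, so an isolated agent forms a non-bipartite component.

\subsection{The adjacency matrices}

The \emph{equal-neighbor matrix} $\A_\alpha$ of layer $\alpha$ has the entries $[\A_\alpha]_{ij}=1/|\delta_{i\alpha}|$ for $j\in\delta_{i\alpha}$, and zeros elsewhere. When both layers are active, the agents use the stochastic matrix $B$ with rows
\[
[B]_i=\begin{cases}
[\A_2]_i,& i\text{ is isolated in layer 1},\\
[\A_1]_i,& i\text{ is isolated in layer 2},\\
\frac12([\A_1]_i+[\A_2]_i),&\text{otherwise}.
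\end{cases}
\]
Let $\G_B$ be the graph of the positive entries of $B$. Two distinct agents are linked in $\G_B$ exactly when they are linked in some layer, so $\G_B$ is undirected. Let $b_i$ be the number of positive entries of $[B]_i$. From the definition,
\begin{align}
&[B]_i\geq\tfrac12[\A_1]_i\quad\text{if $i$ is not isolated},\label{eq:half}\\
&[B]_{ij}\geq 1/(2b_i)\quad\text{if }[B]_{ij}>0.\label{eq:entry}
\end{align}
Inequalities between vectors or matrices are entrywise.

\subsection{Agents' opinion dynamics}

The best responses in the game of \cite{talebi} are $\x(t)=A(t)\x(t-1)$, where $A(t)=B$ if $k$ divides $t$ and $A(t)=\A_1$ otherwise. We write
\[
\Phi(t):=A(t)\cdots A(1),\qquad C_k:=B\A_1^{k-1},\qquad \rho_k:=\lambda_2(C_k)^{1/k}.
\]
Here $\lambda_2$ is the largest modulus among the eigenvalues that remain when one copy of the eigenvalue one is deleted. The relaxation time is $T=1/\ln(1/\rho_k)$, with $T=0$ if $\rho_k=0$. The dynamics \emph{reach consensus} if $\x(t)$ converges to a constant vector $\bar\x$ for every $\x(0)$. The hypothesis of \cite{talebi} is the following; we impose it only where we say so.

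\begin{assumption}\label{as:T}
Layer 1 has no bipartite component, and $\G_B$ is connected and not bipartite.
\end{assumption}

The \emph{spread} of a vector is $\spr(\x):=\max_ix_i-\min_ix_i$. For a stochastic matrix $M$, let $\tau_1(M)$ be the maximum of $\spr(M\x)/\spr(\x)$ over non-constant $\x$. This coefficient is submultiplicative and at most one. If $M\geq\eta\one\sigma^\top$ for a probability vector $\sigma$, then $\tau_1(M)\leq1-\eta$, because $M-\eta\one\sigma^\top$ is non-negative with row sums $1-\eta$. Throughout, $K$ and $\gamma$ denote positive absolute constants whose values may change from one statement to the next.

\section{Convergence of the Opinion Profile}\label{sec:convergence}

A walk in a bipartite component of layer 1 changes sides at every step. We therefore keep track of sides as well as components.

\begin{definition}\label{def:classes}
\begin{enumerate}
\item Two agents are in the same \emph{class} if layer 1 joins them by a walk of even length. Thus a non-bipartite component is one class, and a bipartite component consists of two. For a class $U$, let $U^*$ be the class that contains the layer-1 neighbors of its agents. A class is \emph{isolated} if it consists of an isolated agent.
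\item The directed graph $\Hk$ has the classes as vertices. For odd $k$, it has an arc $U\to W$ if $\G_B$ has a link from $U$ to $W$. For even $k$, it has an arc $U\to W$ if $\G_B$ has a link from $U$ to $W^*$.
\item The period $k$ is \emph{resonant} if it is even and layer 1 has a bipartite component.
\item For a non-resonant period, \emph{condition (C)} states that $\G_B$ is connected and not bipartite. For a resonant period, it states that some class can be reached in $\Hk$ from every class.
\end{enumerate}
\end{definition}

Each step of $\A_1$ leads from $U$ to $U^*$, and $U^{**}=U$. Hence $U\to W$ is an arc exactly when $C_k$ has a positive entry in $U\times W$. For a non-resonant period, $\Hk$ is the undirected graph obtained from $\G_B$ by merging each class into a vertex and keeping self-loops. Under Assumption~\ref{as:T}, the classes are the components of layer 1, no period is resonant, and (C) holds.

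\begin{lemma}\label{lem:routes}
Suppose that (C) holds and $\A_1\neq I$. There is a non-isolated class $Z$ with the following property. From every class $U_0$, the graph $\Hk$ has a walk $U_0\to\cdots\to U_m=Z$ of even length $m$ that visits each class at most twice. If $k$ is not resonant, then also $\sum_a b_{i_a}\leq4n$ for every choice of agents $i_a\in U_a$.
\end{lemma}

\begin{proof}
If $k$ is not resonant, then $\Hk$ is undirected and connected and has a closed walk of odd length. Any two classes are then joined by a walk of even length, and we let $Z$ be any non-isolated class.

Let $k$ be resonant, and let $Z_0$ be reachable from every class. If $Z_0$ is not isolated, put $Z=Z_0$. Otherwise, take a walk from a non-isolated class to $Z_0$, and let $U$ be its last non-isolated class. The walk ends with $U\to\{j_1\}\to\cdots\to\{j_r\}=Z_0$. Since $W^*=W$ for isolated classes, $\G_B$ has links from $U$ to $j_1$, from $j_1$ to $j_2$, and so on. Reversing these links gives a walk from $Z_0$ to $U^*$ in $\Hk$, and we put $Z=U^*$. In both cases $Z$ is non-isolated and reachable from every class. By \eqref{eq:half}, $\G_B$ links $Z$ to $Z^*$, so $\Hk$ has a self-loop at $Z$. Thus $Z$ can be reached from every class in an even number of steps.

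Now take a shortest walk of even length from $U_0$ to $Z$. The pairs $(U_a,a\bmod2)$ are distinct, so each class occurs at most twice. Suppose that $k$ is not resonant and that an agent $j$ is linked in $\G_B$ to $i_a$ and $i_{a'}$, where $a\equiv a'\pmod 2$. Then $|a-a'|\leq2$, since otherwise two steps through the class of $j$ would shorten the walk. Hence each agent $j$ is counted at most four times in $\sum_ab_{i_a}$.\qed
\end{proof}

We next need the probability of crossing a component within a time that may be far below its mixing time. The following Harnack inequality is the key step.

\begin{lemma}\label{lem:harnack}
Let $P$ be the equal-neighbor matrix of a connected graph on $\nu\geq2$ vertices without self-loops or multiple links, and let $q\geq1$. If $f>0$ and $Pf\leq(1+1/q)f$, then
\[
\ln\frac{\max_i f_i}{\min_i f_i}\leq1+\frac{16\,\nu}{q^{1/3}} .
\]
\end{lemma}

\begin{proof}
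Let $d_i$ denote the degrees. For $\psi\geq0$, we multiply the $i$th inequality by $d_i\psi_i$ and sum over $i$ to obtain
\begin{equation}\label{eq:parts}
\sum_{\{i,j\}}(f_j-f_i)(\psi_i-\psi_j)\leq\frac1q\sum_id_if_i\psi_i ,
\end{equation}
where the left sum runs over the links. Define
\[
N(r):=\sum_ie^{-|\ln f_i-r|/4},\qquad\text{so that}\qquad\int_{\mathbb R}N(r)\,dr=8\nu .
\]
It suffices to prove that $N(r)\geq\frac12q^{1/3}$ whenever $1+\ln\min f\leq r\leq\ln\max f$, because integration over this interval then gives the lemma.

Fix such an $r$. After scaling $f$, we may assume that $r=0$, so that $\min f\leq e^{-1}$ and $\max f\geq1$. Put
\[
u_i:=\ln f_i,\qquad w_i:=e^{-|u_i|/4},\qquad N:=\sum_iw_i,\qquad V:=\sum_id_iw_i^2 .
\]

\textit{Step 1 (upper bound on $V$).} Let $\Psi(y):=e^{-y-|y|/2}$ and $\psi_i:=\Psi(u_i)$. Then $f_i\psi_i=w_i^2$, and $-\Psi'(y)\geq\frac12\Psi(y)$ for $y\neq0$. For $u_i\leq u_j$, the Cauchy--Schwarz inequality gives
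\begin{align*}
(f_j-f_i)(\psi_i-\psi_j)&\geq\frac12\int_{u_i}^{u_j}e^y\,dy\int_{u_i}^{u_j}\Psi(y)\,dy\\
&\geq\frac12\Big(\int_{u_i}^{u_j}e^{-|y|/4}\,dy\Big)^2\geq8(w_i-w_j)^2 .
\end{align*}
Hence \eqref{eq:parts} yields $\sum_{\{i,j\}}(w_i-w_j)^2\leq V/8$. As there are no multiple links,
\[
V=\sum_{\{i,j\}}(w_i-w_j)^2+2\sum_{\{i,j\}}w_iw_j\leq\frac V8+N^2 .
\]
Therefore $V\leq\frac87N^2$.

\textit{Step 2 (lower bound on $V$).} At most $e^{1/4}N$ vertices have $f_i\in(e^{-1},1)$. So this interval contains an open interval $(\theta,\theta')$ that is free of values of $f$ and has length at least $(1-e^{-1})/(e^{1/4}N+1)$. Let $\psi$ be the indicator of $\{i:f_i\leq\theta\}$. This set and its complement are nonempty, so a link joins them. That link contributes at least $\theta'-\theta$ to the left side of \eqref{eq:parts}, and no link contributes a negative amount. Since $f_i\leq w_i^2$ whenever $f_i\leq1$, the right side is at most $V/q$. Thus $\theta'-\theta\leq V/q$.

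\textit{Step 3 (conclusion).} The two steps give
\[
1-e^{-1}\leq\frac{8}{7q}N^2\big(e^{1/4}N+1\big).
\]
If $N<\frac12q^{1/3}$, the right side is at most $\frac87(\frac18e^{1/4}+\frac14)<\frac12$, which is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:short}
Let $P$ be the equal-neighbor matrix of a connected graph on $\nu$ vertices, with self-loops allowed and without multiple links, and let $\sigma$ be its stationary distribution. Let $q\geq1$ and $\Lambda:=1+32\nu q^{-1/3}$, and let $t\geq3q\Lambda$ be an integer. If $i$ and $j$ are joined by a walk whose length has the parity of $t$, then
\[
[P^t]_{ij}\geq\tfrac12e^{-\Lambda}\sigma_j\geq\tfrac12e^{-\Lambda}\nu^{-2}.
\]
\end{lemma}

\begin{proof}
Let $X_s$ be the Markov chain with matrix $P$. Then $(X_s,s\bmod2)$ is the equal-neighbor walk on the graph that links $(v,0)$ to $(v',1)$ whenever $v'$ is a neighbor of $v$. This graph has no self-loops or multiple links. The component of $(i,0)$ has at most $2\nu$ vertices and contains $(j,t\bmod2)$.

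Let $H\geq0$ be the hitting time of $(j,t\bmod2)$, and define $f(y):=\mathbb E_y[(1+1/q)^{-H}]$ on that component. At the target, $f$ takes its maximum value one. At every other vertex $y$, the mean of $f$ over the neighbors of $y$ equals $(1+1/q)f(y)$. Lemma~\ref{lem:harnack} therefore gives $f(i,0)\geq e^{-\Lambda}$. Since $(1+1/q)^q\geq2$ and $\Lambda\geq1$,
\[
\mathbb P_{(i,0)}(H\leq t)\geq f(i,0)-(1+1/q)^{-t}\geq e^{-\Lambda}-8^{-\Lambda}\geq\tfrac12e^{-\Lambda}.
\]
On this event $t-H$ is even. By reversibility and the Cauchy--Schwarz inequality, $[P^{2s}]_{jj}=\sigma_j\sum_v[P^s]_{jv}^2/\sigma_v\geq\sigma_j$ for every $s\geq0$. The strong Markov property at $H$ now gives the first inequality. The second holds because $\sigma$ is proportional to the degrees, which lie between $1$ and $\nu$.\qed
\end{proof}

We now combine these lemmas. Call an integer $k'$ \emph{admissible} if $k'\geq k$ and, in case layer 1 has a bipartite component, $k'\equiv k\pmod2$. From here on, $E$ denotes $E_1$ if $k$ is resonant and $E_0$ otherwise; see \eqref{eq:params}. Note that $E_0\leq E_1$.

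\begin{proposition}\label{prop:contraction}
Suppose that (C) holds and that there are at most $c$ classes, where $2\leq c\leq n$. There is a positive integer $\ell\leq KE$ such that, for all admissible $k_1,\ldots,k_\ell$,
\[
\tau_1(C_{k_1}\cdots C_{k_\ell})\leq1-e^{-KE}.
\]
\end{proposition}

\begin{proof}
If $\A_1=I$, then $c=n$ and $E\geq(n-1)\ln2$. Every factor equals $B=\A_2$, whose graph is connected and not bipartite. The claim follows from Lemma~\ref{lem:short} with $q=1$ and $t=\ell=3(1+32n)$.

Assume now that $\A_1\neq I$. Take $Z$ from Lemma~\ref{lem:routes}, fix $z\in Z$, and put
\[
S:=2c+128nk^{-1/3},\qquad\ell:=6\lceil S\rceil\leq9S .
\]
Consider a walker whose successive \emph{moves} have the transition matrices $C_{k_1},\ldots,C_{k_\ell}$. We bound from below the probability that it goes from an arbitrary agent $i$ to $z$. Let $U_0\to\cdots\to U_m$ be the walk of Lemma~\ref{lem:routes} from the class of $i$. Let $\nu_a$ be the size of the layer-1 component that contains $U_a$, and let $\Lambda_a:=1+32\nu_ak^{-1/3}$. A component contains at most two classes, so
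\begin{equation}\label{eq:sums}
m+1\leq2c,\qquad\sum_{a=0}^m\nu_a\leq4n,\qquad\sum_{a=0}^m\Lambda_a\leq S .
\end{equation}

\textit{Step 1 (changing class).} For $a<m$, let $i_a\in U_a$ be the initial agent of a link of $\G_B$ that defines the arc $U_a\to U_{a+1}$. By \eqref{eq:entry} and admissibility, any one move takes the walker from $i_a$ into $U_{a+1}$ with probability at least $1/(2b_{i_a})$. Put $i_m:=z$.

\textit{Step 2 (travel within a class).} Let $U_a$ be non-isolated, and let $p\geq3\Lambda_a$ be even. By \eqref{eq:half}, a product of $p$ consecutive factors dominates $2^{-p}\A_1^t$ on the component of $U_a$, where $t$ is the sum of the corresponding periods. Here $t\geq3k\Lambda_a$, and $t$ is even if the component is bipartite. By Lemma~\ref{lem:short}, these $p$ moves take the walker from any agent of $U_a$ to $i_a$ with probability at least
\[
2^{-p-1}e^{-\Lambda_a}\nu_a^{-2}.
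\]
If $U_a$ is isolated, the same bound holds with $p=0$.

\textit{Step 3 (the whole route).} For $a<m$, let $p_a=0$ if $U_a$ is isolated, and let $p_a$ be the least even integer not below $3\Lambda_a$ otherwise. Then $p_a\leq5\Lambda_a$. The number $p_m:=\ell-m-\sum_{a<m}p_a$ is even, and $p_m\geq5\Lambda_m$ by \eqref{eq:sums}. For each $a$, we let the walker use $p_a$ moves to reach $i_a$ and then, if $a<m$, one move to enter $U_{a+1}$. This takes exactly $\ell$ moves, so
\begin{equation}\label{eq:column}
[C_{k_1}\cdots C_{k_\ell}]_{iz}\geq2^{-\ell-m-1}e^{-S}\prod_{a\leq m}\nu_a^{-2}\prod_{a<m}b_{i_a}^{-1}.
\end{equation}

\textit{Step 4 (the exponent).} We have $2^{-\ell-m-1}e^{-S}\geq e^{-8S}$. Summing the inequality $\ln y\leq\ln(n/c)+cy/n$ and using \eqref{eq:sums}, we get
\[
\sum_a\ln\nu_a\leq2c\ln(n/c)+4c\leq6c\ln(2n/c).
\]
If $k$ is not resonant, Lemma~\ref{lem:routes} gives the same bound for $\sum_a\ln b_{i_a}$. If $k$ is resonant, we use $\sum_a\ln b_{i_a}\leq2c\ln n$. Since $c\leq2(c-1)$ and $S\leq128E$, we conclude that $\ell\leq KE$ and that the right side of \eqref{eq:column} is at least $e^{-KE}$. This holds for every $i$ with the same $z$, which proves the bound on $\tau_1$.\qed
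\end{proof}

\begin{theorem}\label{thm:criterion}
The dynamics with period $k$ reach consensus if and only if (C) holds. In that case $\rho_k<1$ and
\[
\lim_{t\to\infty}\Big(\sup_{\x(0)\in[0,1]^n}\|\x(t)-\bar\x\|_\infty\Big)^{1/t}=\lim_{t\to\infty}\tau_1(\Phi(t))^{1/t}=\rho_k .
\]
\end{theorem}

\begin{proof}
Suppose that (C) holds. By Proposition~\ref{prop:contraction} with $c=n$, the coefficient $\tau_1(\Phi(t))$ tends to zero geometrically. The intervals $[\min_ix_i(t),\max_ix_i(t)]$ are nested, so consensus is reached, and $\frac12\spr(\x(t))\leq\|\x(t)-\bar\x\|_\infty\leq\spr(\x(t))$. The limits now follow from Gelfand's formula, as in \cite{talebi}. Indeed, $\tau_1$ is an operator norm on $\mathbb R^n/\mathbb R\one$, the matrix $C_k$ has spectral radius $\lambda_2(C_k)$ on this space, and $\tau_1(\Phi(t))$ is non-increasing in $t$.

Conversely, suppose that consensus is reached. Then the powers of $C_k$ converge to a stochastic matrix with equal rows, so one of them has a positive column. The class of that column can be reached from every class, which is (C) in the resonant case.

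Let $k$ be non-resonant. The indicator of a component of $\G_B$ is fixed by $\A_1$ and $B$, so $\G_B$ is connected. Suppose that it is bipartite, and let $\mathbf z$ equal $1$ on one side and $-1$ on the other. Then $B\mathbf z=-\mathbf z$. By \eqref{eq:half}, every layer-1 link at a non-isolated agent joins the two sides, so $\A_1^2\mathbf z=\mathbf z$. For odd $k$, this gives $C_k\mathbf z=-\mathbf z$. For even $k$, layer 1 has no bipartite component, so all agents are isolated, and again $C_k\mathbf z=-\mathbf z$. Both cases contradict consensus.\qed
\end{proof}

Consensus for one parity does not imply consensus for the other. If layer 2 is a triangle and layer 1 attaches a separate pendant agent to each of its corners, then consensus is reached exactly for odd $k$. If there are three agents, layer 1 links only agents 1 and 2, and layer 2 links only agents 2 and 3, then it is reached exactly for even $k$. In both examples, agents without a link in a layer are isolated there.

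\section{Convergence Rate}\label{sec:rate}

The estimates above give a bound that holds at every time and depends on the network only through $n$, $c$ and resonance.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Suppose that the network has at most $c$ classes, where $1\leq c\leq n$, and that the dynamics with period $k$ reach consensus. Let $\kappa$ be as in \eqref{eq:params}, and let $E=E_1$ if $k$ is resonant and $E=E_0$ otherwise. Then, for all $\x(0)$ and all $t\geq0$,
\begin{equation}\label{eq:finite}
\|\x(t)-\bar\x\|_\infty\leq\spr(\x(t))\leq\exp\Big(1-\frac{t}{K\kappa e^{KE}}\Big)\spr(\x(0)).
\end{equation}
In particular, $T\leq K\kappa e^{KE}$.
\end{theorem}

\begin{proof}
Divide time into consecutive windows of a common length $w$. If the product of the matrices $A(t)$ over each window has $\tau_1\leq1-\eta$, then
\[
\tau_1(\Phi(t))\leq(1-\eta)^{\lfloor t/w\rfloor}\leq e^{1-\eta t/w}.
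\]
So it suffices to achieve $w/\eta\leq K\kappa e^{KE}$. For $c\geq2$, this follows from Theorem~\ref{thm:criterion} and Proposition~\ref{prop:contraction} with $w=\ell k$, after enlarging $K$.

For $c=1$, layer 1 is connected and not bipartite. Let $\sigma$ be its stationary distribution, and put
\[
\Lambda:=1+32n\kappa^{-1/3}\leq33+32E,\qquad\ell:=\lceil3\Lambda\rceil,\qquad w:=\ell\kappa .
\]
Since $\kappa\leq k$, a window contains at most $\ell$ activations. By \eqref{eq:half} and Lemma~\ref{lem:short} with $q=\kappa$, its product dominates
\[
2^{-\ell}\A_1^w\geq2^{-\ell-1}e^{-\Lambda}\one\sigma^\top .
\]
Hence we can take $\eta=2^{-\ell-1}e^{-\Lambda}$, and $w/\eta\leq K\kappa e^{KE}$.

The bound on $T$ follows from \eqref{eq:finite} and Theorem~\ref{thm:criterion} on taking $t$th roots.\qed
\end{proof}

The proof does not need equally spaced activations. Suppose instead that $A(t)=B$ exactly at the times $t_1<t_2<\cdots$. Put $t_0:=0$, and let $J(t)$ be the number of activations up to time $t$.

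\begin{corollary}\label{cor:aperiodic}
Let the network, $k$ and $c$ be as in Theorem~\ref{thm:upper}, and let all gaps $t_a-t_{a-1}$ be admissible. If $c=1$, then \eqref{eq:finite} still holds. If $c\geq2$, then
\[
\spr(\x(t))\leq\exp\Big(1-\frac{J(t)}{Ke^{KE}}\Big)\spr(\x(0)).
\]
In particular, under Assumption~\ref{as:T}, every infinite set of activation times leads to consensus.
\end{corollary}

\begin{proof}
For $c=1$, a window of length $\ell\kappa$ still contains at most $\ell$ activations. For $c\geq2$, we have $\Phi(t_a)=C_{t_a-t_{a-1}}\cdots C_{t_1-t_0}$, and we apply Proposition~\ref{prop:contraction} to consecutive groups of $\ell$ factors. Under Assumption~\ref{as:T}, every gap is admissible for $k=1$.\qed
\end{proof}

For $c=1$, the only property of an activation step that we used is that its matrix is stochastic and dominates $\frac12\A_1$. In that case, layer 2 may therefore be weighted, directed, and different at each activation.

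\section{Slow networks}\label{sec:slow}

We now show that every term in the exponent is needed. Three families of networks account for $n/k^{1/3}$, for $c\ln(2n/c)$, and for the additional cost of resonance. In each construction, an agent with no specified link in a layer is isolated in that layer. We repeatedly use the elementary implication
\begin{equation}\label{eq:gap}
\lambda_2(C_k)\geq1-\eta,\quad0<\eta\leq\tfrac12\qquad\Longrightarrow\qquad T\geq\frac{k}{2\eta}.
\end{equation}

\subsection{Setup}

Call a network \emph{mirrored} if its agents are partitioned into sets $L$, $L'$ and $O$ with two properties. First, an involution that exchanges $L$ with $L'$ and fixes every agent of $O$ preserves both layers. Second, all links that leave $L$ end at one agent $o\in O$. Let $\bar\A_1$ and $\bar B$ be the principal submatrices of $\A_1$ and $B$ on $L$. Let $\tilde\A_1$ and $\tilde B$ be the stochastic matrices on $L\cup\{o\}$ obtained by making $o$ absorbing.

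\begin{lemma}\label{lem:mirror}
In a mirrored network, the following statements hold.
\begin{enumerate}
\item If $\psi\geq0$ is a nonzero vector on $L$ and $\bar B\bar\A_1^{k-1}\psi\geq\mu\psi$ with $\mu\geq0$, then $\lambda_2(C_k)\geq\mu$.
\item Let $g:L\cup\{o\}\to[0,G]$ be non-constant with $g(o)=G$, and let $0<\beta/G\leq\theta\leq1$. If $\tilde B\tilde\A_1^{k-1}g\leq(1-\theta)g+\beta$ at every agent where $g<G$, then $\lambda_2(C_k)\geq1-\beta/G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors that change sign under the involution vanish on $O$ and are determined by their values on $L$. They form a subspace that does not contain $\one$, and $\A_1$ and $B$ act on it as $\bar\A_1$ and $\bar B$. Hence $\lambda_2(C_k)$ is at least the spectral radius of the non-negative matrix $\bar B\bar\A_1^{k-1}$. Iterating the assumed inequality shows that this radius is at least $\mu$.

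(ii) Let $\psi:=G-g$, which vanishes at $o$. Wherever $\psi>0$,
\[
\bar B\bar\A_1^{k-1}\psi=G-\tilde B\tilde\A_1^{k-1}g\geq G-\beta-(1-\beta/G)g=(1-\beta/G)\psi .
\]
Where $\psi=0$, the resulting inequality is trivial. Now apply (i).\qed
\end{proof}

\subsection{A connected first layer}

Here layer 1 is a chain of cliques of size $s$ joined by paths of length $s$. We choose $s^3$ to be a large multiple of $k$, so that a walker seldom passes from one clique to the next within one period. Layer 2 then pushes the walker away from the middle of the chain.

\begin{proposition}\label{prop:connected}
For all $n\geq9$ and $k\geq1$, some network with a connected non-bipartite layer 1 has $T\geq\gamma\min\{k,n^3\}\exp(\gamma n/k^{1/3})$.
\end{proposition}

\begin{proof}
\textit{Step 1 (layer 1).} Let $s\geq2$ and $m\geq1$ satisfy $4ms+1\leq n$. Take a path $p_0,p_1,\ldots,p_{ms}=o$. For $0\leq j<m$, add a set $Q_j$ of $s$ new agents, and make $Q_j\cup\{p_{js}\}$ a clique without self-loops. Let $L$ consist of these agents other than $o$. Attach a mirror copy $L'$ at $o$, and attach the remaining $n-4ms-1$ agents to $o$ as leaves. This layer is connected and contains a triangle. Define $\phi$ on $L\cup\{o\}$ by
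\[
\phi(p_{js+i}):=2^j(1+i/s)\quad(0\leq i\leq s),\qquad\phi:=2^j(1-s^{-2})\ \text{ on }Q_j .
\]
We have $\tilde\A_1\phi=\phi$ at $o$ and at $p_{js+i}$ for $0<i<s$. At $p_{js}$ with $j<m$, the increments of $\phi$ towards the neighbors sum to at most $2^j/s-s\cdot2^j/s^2=0$. On $Q_j$, we have $\tilde\A_1\phi=\phi+2^js^{-3}$. Hence
\begin{equation}\label{eq:phi}
\tilde\A_1\phi\leq(1+2s^{-3})\phi .
\end{equation}
Choose $s:=\lceil1000k^{1/3}\rceil$ and $m:=\lfloor(n-1)/(4s)\rfloor$, so that $m\geq n/(5000k^{1/3})-1$. In Steps 2 and 3 we assume that $m\geq8$.

\textit{Step 2 (layer 2).} Choose a \emph{hub} $h_j\in Q_j$, and let
\[
R_j:=(Q_j\setminus\{h_j\})\cup\{p_{js},\ldots,p_{js+s-1}\}.
\]
For $1\leq j<m$, link $h_{j-1}$ to every agent of $R_j$ in layer 2, and mirror these links. Let $g:=1.8\,\phi$ at the hubs and $g:=\phi$ elsewhere. Then $0<g<G:=g(o)=2^m$ on $L$.

An agent is adjacent in layer 1 to at most one hub. If it is adjacent to $h_j$, then its degree is at least $s$ and its value of $\phi$ is at least $\phi(h_j)$. Together with \eqref{eq:phi}, this gives
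\begin{equation}\label{eq:g}
\tilde\A_1g\leq(1+2s^{-3}+0.8/s)\phi\leq1.001\,\phi,\qquad\tilde\A_1^{k-1}g\leq1.002\,g .
\end{equation}
The second bound is trivial for $k=1$. For $k\geq2$, it follows from the first one, \eqref{eq:phi} and $s^3\geq10^9k$.

\textit{Step 3 (an activation).} We bound $\tilde Bg$ on $L$ by means of \eqref{eq:g}.
\begin{itemize}
\item Let $i\in R_j$ with $j\geq1$. Its only neighbor in layer 2 is $h_{j-1}$, and $g(h_{j-1})\leq0.9\,g(i)$. So $\tilde Bg(i)\leq\frac12(1.001+0.9)g(i)$.
\item Let $i=h_j$ with $j\leq m-2$. Its neighbors in layer 2 form $R_{j+1}$, where the mean of $g$ is at most
\[
2^{j+1}\Big(1+\frac{s-1}{2(2s-1)}\Big)\leq2.5\cdot2^j\leq2.501\,\phi(i).
\]
So $\tilde Bg(i)\leq\frac12(1.001+2.501)\phi(i)\leq0.973\,g(i)$.
\item The remaining agents are isolated in layer 2. At $h_{m-1}$ we have $\tilde Bg\leq(1.001/1.8)g$, and on $R_0$ we have $\tilde Bg\leq2.002$.
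\end{itemize}
Thus $\tilde Bg\leq0.973\,g+2.002$ on $L$, and \eqref{eq:g} gives $\tilde B\tilde\A_1^{k-1}g\leq0.98\,g+3$ on $L$. Since $3\cdot2^{-m}\leq0.02$, Lemma~\ref{lem:mirror}(ii) yields $\lambda_2(C_k)\geq1-3\cdot2^{-m}$. By \eqref{eq:gap}, $T\geq k2^m/6$, which proves the claim when $m\geq8$.

\textit{Step 4 (long periods).} If $m<8$, then $n/k^{1/3}$ is bounded by an absolute constant, and it suffices to obtain $T\geq\gamma n^3$. Use the layer of Step 1 with the new parameters $m=1$ and $s=\lfloor(n-1)/4\rfloor\geq2$, and let $\A_2=I$, so that $B=\A_1$. The vector $\psi:=2-\phi$ is positive on $L$ and exceeds one on $Q_0$. The computation in Step 1 gives $\bar\A_1\psi\geq(1-s^{-3})\psi$. By Lemma~\ref{lem:mirror}(i), $\rho_k\geq1-s^{-3}$, and hence $T\geq s^3/2$.\qed
\end{proof}

\subsection{A disconnected first layer}

\begin{proposition}\label{prop:components}
For $n\geq9$, $2\leq c\leq n$ and $k\geq2$, some network that satisfies Assumption~\ref{as:T} and has at most $c$ classes has $T\geq\frac k2(2n/c)^{c/36}$.
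\end{proposition}

\begin{proof}
Let $m:=\min\{\lfloor c/2\rfloor,\lfloor n/6\rfloor\}\geq c/12$ and $s:=\lfloor n/(2m)\rfloor\geq3$. Partition the agents into groups $Q_1,\ldots,Q_m,Q_1',\ldots,Q_m'$ of sizes $s_j,s_j'\geq s$. In layer 1, each group is a complete graph with all self-loops. Choose hubs $h_j\in Q_j$ and $h_j'\in Q_j'$. In layer 2, link $h_{j-1}$ to every agent of $Q_j\setminus\{h_j\}$ for $2\leq j\leq m$, do the same for the primed groups, and link $h_m$ to $h_m'$. Assumption~\ref{as:T} holds.

The matrix $\A_1$ is the projection onto the vectors that are constant on each group. So $C_k=B\A_1$, and its nonzero eigenvalues are those of $\A_1B\A_1$. These are the nonzero eigenvalues of the chain on the groups that takes one step of $B$ from a uniformly chosen member, which is the reduced chain of \cite[Proposition~5]{talebi}. This chain moves along the path $Q_1,\ldots,Q_m,Q_m',\ldots,Q_1'$. From $Q_j$, it moves to the next group with probability $1/(2s_j)$ and, if $j\geq2$, to $Q_{j-1}$ with probability $(s_j-1)/(2s_j)$. The primed half behaves in the same way in the opposite direction. Therefore the chain is reversible with respect to the weights
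\[
\mu(Q_j)=s_j\prod_{i=j+1}^m(s_i-1),\qquad\mu(Q_j')=s_j'\prod_{i=j+1}^m(s_i'-1).
\]
The flow from $Q_m$ to $Q_m'$ is $\frac12$, and the two halves have total weights $M,M'\geq(s-1)^m$. The Rayleigh quotient of the centered indicator of one half gives
\[
1-\lambda_2(C_k)\leq\frac12\Big(\frac1M+\frac1{M'}\Big)\leq(s-1)^{-m}.
\]
Finally, $s\geq\lfloor n/c\rfloor$ implies $2n/c\leq2(s+1)\leq(s-1)^3$, and \eqref{eq:gap} completes the proof.\qed
\end{proof}

\subsection{Resonant periods}

For a resonant period, $\Hk$ can have one-way arcs although both layers are undirected. This permits a factorial slowdown.

\begin{proposition}\label{prop:resonant}
There is an absolute constant $c_0$ such that, for $c_0\leq c\leq n$ and even $k$, some network that satisfies (C) and has at most $c$ classes has $T\geq\gamma k\,e^{\gamma c\ln c}$.
\end{proposition}

\begin{proof}
Let $m:=\lfloor(c-1)/4\rfloor$. We build a mirrored network with $L=\{u_1,\ldots,u_m,v_1,\ldots,v_m\}$. In layer 1, link $u_j$ to $v_j$ for each $j$, and let the $n-4m\geq1$ agents of $O$ form a complete graph with all self-loops. There are $4m+1\leq c$ classes. In layer 2, link $u_i$ to $v_j$ whenever $j\leq i+1$, and link both $u_m$ and $v_1$ to an agent $o\in O$. The graph $\Hk$ contains the walks
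\[
\{u_1\}\to\cdots\to\{u_m\}\to O,\qquad\{v_m\}\to\cdots\to\{v_1\}\to O
\]
and their mirror images. Hence (C) holds.

Write $u_{m+1}:=o$ and $y_j:=j!\,4^{-j}$. Put $g(u_j):=y_j$ for $j\leq m+1$ and $g(v_j):=G:=y_{m+1}$. Since $k$ is even, $\tilde\A_1^{k-1}=\tilde\A_1$, and so
\[
\tilde B\tilde\A_1^{k-1}g(u_i)=\frac{y_i}2+\frac1{2(i+1)}\sum_{j=1}^{i+1}y_j\qquad(1\leq i\leq m).
\]
As $i\to\infty$, the sum is asymptotic to its last term $y_{i+1}=(i+1)y_i/4$. The right side, which does not depend on $m$, is thus asymptotic to $\frac58y_i$. It is therefore at most $\frac34y_i+\beta$ for all $i$, with an absolute constant $\beta>0$. If $c_0$ is large enough, then $y_j<G$ for all $j\leq m$, and $\beta/G\leq\frac14$. Lemma~\ref{lem:mirror}(ii) and \eqref{eq:gap} give $T\geq k\,(m+1)!\,4^{-m-1}/(2\beta)$. The claim follows from Stirling's formula.\qed
\end{proof}

\subsection{The worst case}

\begin{theorem}\label{thm:lower}
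There is an absolute constant $\gamma>0$ such that the following holds for all $n\geq9$, $k\geq1$ and $1\leq c\leq n$, with $\kappa$, $E_0$ and $E_1$ as in \eqref{eq:params}.
\begin{enumerate}
\item Some network that satisfies Assumption~\ref{as:T} and has at most $c$ classes has $T\geq\gamma\kappa e^{\gamma E_0}$.
\item If $k$ is even, some network that reaches consensus and has at most $c$ classes has $T\geq\gamma\kappa e^{\gamma E_1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $c=1$, this is Proposition~\ref{prop:connected}. That proposition also covers $k=1$, because then $E_0\leq2n$. Let $c\geq2$ and $k\geq2$. If $k>n^3$, then $n/k^{1/3}<1$, and Proposition~\ref{prop:components} suffices. If $k\leq n^3$, take the slower of the networks in Propositions~\ref{prop:connected} and~\ref{prop:components}. Its relaxation time is at least the geometric mean of the two lower bounds, which has the required form.

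(ii) We have $E_1\leq E_0+c\ln c$. For $c<c_0$, part (i) suffices. For $c\geq c_0$, take the slower of the networks in part (i) and Proposition~\ref{prop:resonant}, and use the geometric mean again.\qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the largest relaxation time among networks with at most $c$ classes. Up to constant factors, it is $\kappa e^{\Theta(E_0)}$ under Assumption~\ref{as:T}. Among all such networks that reach consensus, it is $\kappa e^{\Theta(E_0)}$ for odd $k$ and $\kappa e^{\Theta(E_1)}$ for even $k$. With no restriction on the number of classes, these last two expressions become $ke^{\Theta(n)}$ and $ke^{\Theta(n\ln n)}$.

\begin{corollary}\label{cor:threshold}
Let $k=k(n)$ and $c=c(n)\leq n$, and suppose that $\kappa$ is bounded by a polynomial in $n$, as it always is for $c=1$. The relaxation time is bounded by a polynomial in $n$ over all networks that reach consensus and have at most $c$ classes if and only if
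\[
k=\Omega\big((n/\ln n)^3\big)\quad\text{and}\quad c=O(1).
\]
The same holds if only the networks that satisfy Assumption~\ref{as:T} are considered.
\end{corollary}

\begin{proof}
The two conditions give $E_1=O(\ln n)$, so Theorem~\ref{thm:upper} yields a polynomial bound. Conversely, a polynomial bound forces $E_0=O(\ln n)$ by Theorem~\ref{thm:lower}(i). This gives the condition on $k$, and also $c=O(\ln n)$. Then $\ln(2n/c)\geq\frac12\ln n$ for large $n$, and hence $c=O(1)$.\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For two undirected equal-neighbor layers, we characterized when periodic activation leads to consensus, and we bounded the worst-case convergence rate from both sides. The activation period enters the exponent through $n/k^{1/3}$. The components of layer 1 contribute a second term that does not decay with $k$, and this term can be larger when an even period meets bipartite components.

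Our bounds match only up to absolute constants in the prefactor and in the exponent, and we have not optimized these constants. For a connected non-bipartite layer 1, it remains open whether $k^{1/3}n^{-1}\ln\max T$ converges when $k\to\infty$ and $k=o((n/\ln n)^3)$. It would also be useful to determine the worst case when both layers have bounded degrees, since our slow networks rely on large cliques and hubs.

\begin{thebibliography}{99}

\bibitem{boccaletti} S. Boccaletti et al., The structure and dynamics of multilayer networks, Physics Reports 544 (2014) 1--122.

\bibitem{talebi} A. Talebi, Opinion dynamics on switching networks, arXiv:2407.17749.

\bibitem{ghaderi} J. Ghaderi, R. Srikant, Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate, Automatica 50 (2014) 3209--3215.

\bibitem{shiu} R.-A. Shiu, P. Naghizadeh, Coordination games on multiplex networks: Consensus, convergence, and stability of opinion dynamics, arXiv:2603.07633.

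\bibitem{olshevsky} A. Olshevsky, J. N. Tsitsiklis, Degree fluctuations and the convergence time of consensus algorithms, arXiv:1104.0454.

\bibitem{sauerwald} T. Sauerwald, L. Zanetti, Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities, arXiv:1903.01342.

\bibitem{shimizu} N. Shimizu, T. Shiraga, Reversible random walks on dynamic graphs, arXiv:2102.08002.

\bibitem{cao} M. Cao, D. A. Spielman, A. S. Morse, A lower bound on convergence of a distributed network consensus algorithm, in: Proceedings of the 44th IEEE Conference on Decision and Control, 2005.

\bibitem{avin} C. Avin, M. Kouck\'y, Z. Lotker, How to explore a fast-changing world, in: Proceedings of the 35th International Colloquium on Automata, Languages and Programming, 2008.

\bibitem{blondel} V. D. Blondel, A. Olshevsky, How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, arXiv:1202.3167.

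\bibitem{chevalier} P.-Y. Chevalier, J. M. Hendrickx, R. M. Jungers, Efficient algorithms for the consensus decision problem, arXiv:1409.6505.

\bibitem{landau} H. J. Landau, A. M. Odlyzko, Bounds for eigenvalues of certain stochastic matrices, Linear Algebra and its Applications 38 (1981) 5--15.

\bibitem{lyons} R. Lyons, S. Oveis Gharan, Sharp bounds on random walk eigenvalues via spectral embedding, arXiv:1211.0589.

\bibitem{moser} J. Moser, On Harnack's theorem for elliptic differential equations, Communications on Pure and Applied Mathematics 14 (1961) 577--591.

\bibitem{bauer} F. Bauer, P. Horn, Y. Lin, G. Lippner, D. Mangoubi, S.-T. Yau, Li-Yau inequality on graphs, arXiv:1306.2561.

\bibitem{harmer} G. P. Harmer, D. Abbott, Losing strategies can win by Parrondo's paradox, Nature 402 (1999) 864.

\end{thebibliography}

\end{document}
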